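# Optimal Quadrature for Sliced Wasserstein Distances in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliced $p$-Wasserstein distance is an integral over directions, and is computed by averaging one-dimensional transport costs along $L$ of them. Many ways of choosing and weighting these directions have been proposed, but the best accuracy such a scheme can reach has not been determined. We find the minimax error over all randomised quadrature rules, for every $p\ge1$, every dimension $d\ge2$ and every $L$, up to constants that depend only on $p$. In fixed dimension the error is of order $L^{-1/2-\min(p,3/2)/(d-1)}$. For every $p>1$, this improves on the best published rate that requires no smoothness of the distributions. It is attained by reweighting independent uniform directions. When $L$ is polynomial in $d$, no quadrature rule improves on the worst-case error of Monte Carlo by more than a constant factor.

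## 1 Introduction

The sliced Wasserstein distance (Rabin et al., 2012; Bonneel et al., 2015) compares two distributions on $\mathbb R^d$ through the quantiles of their one-dimensional projections. Each projection costs only a sort, which has made the distance popular in generative modelling, imaging and point cloud analysis. The average over directions, however, is rarely available in closed form. Monte Carlo with $L$ directions approximates it at the rate $L^{-1/2}$ (Nadjahi et al., 2020).

Since every additional direction requires another pass over the data, considerable effort has gone into using directions more efficiently. Proposals include:

- orthogonal directions (Rowland et al., 2019);
- deterministic and randomised quasi-Monte Carlo point sets (Nguyen et al., 2024);
- repulsive point processes (Petrovic et al., 2025);
- weights derived from spherical harmonics or nearest neighbours (Leluc et al., 2024, 2025).

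All of these are *quadrature rules*: weighted sums of one-dimensional costs, with directions and weights chosen without reference to the two distributions. This leads us to ask: **how accurate can a quadrature rule for the sliced Wasserstein distance be?**

### 1.1 Contributions

Let $s=\min(p,3/2)$, and let $\ell_L$ be the largest integer $\ell\ge0$ with $\binom{\ell+d-1}{d-1}\le L$. We show that the minimax root mean squared error for $\mathrm{SW}_p^p$, over distributions with bounded moments, is of order

$$
\underbrace{d^{-p/2}L^{-1/2}}_{\text{Monte Carlo}}\ \times\ \big(1+\ell_L+\ell_L^2/d\big)^{-s/2}. \tag{1}
$$

The constants depend only on $p$, and there is no logarithmic gap, even at the transition point $p=3/2$.

The upper bound (Theorem 2) rests on a dimension-free smoothness estimate for the integrand (Theorem 1). The lower bound (Theorem 3) allows arbitrarily dependent directions and arbitrary real weights. In fixed dimension, the optimal rate can also be reached with equal weights (Theorem 4).

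### 1.2 Related work

**Upper bounds.** Leluc et al. (2024) use the Lipschitz continuity of the integrand to show that spherical harmonic control variates converge faster than Monte Carlo. The control neighbours of Leluc et al. (2025) reach $L^{-1/2-1/(d-1)}$, the optimal rate for Lipschitz functions. To our knowledge, this is the best published rate for general distributions. Sisouk et al. (2025) compare many designs, and point out that the integrand is too rough for standard quasi-Monte Carlo guarantees. Sobolev regularity for even $p$ has recently been obtained under further assumptions on the distributions (arXiv:2612.26989). We assume only moments, so empirical measures are covered with constants independent of the sample size.

**Lower bounds.** The closest result we know is due to Bourgain et al. (1989), who proved a lower bound with exponent $\frac12+\frac{3}{2(d-1)}$ for approximating a ball by zonotopes in fixed dimension. In our terms, it concerns $p=1$ and pairs of point masses. We find the same exponent for $p\ge3/2$, and a strictly worse one for $p<3/2$.

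**Techniques.** Our first estimator is the multilevel scheme of Krieg (2019), specialised to the sphere. The second adapts the antithetic sampling of Haber (1967). The lower bound uses the classical identity between average-case quadrature error and a kernel discrepancy (Ritter, 2000). It also uses the bound of Welch (1974), in the signed form that Vybíral (2020) applied to integration.

## 2 Preliminaries: Sliced Distances and Quadrature Rules

Throughout, $p\ge1$, $d\ge2$, $s=\min(p,3/2)$ and $q=\max(p,2)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$, unless a subscript indicates otherwise.

**Sliced Wasserstein distances.** Let $\sigma$ be the uniform probability measure on $S^{d-1}$. We write $u\#P$ for the law of $\langle u,X\rangle$ when $X\sim P$, and $\rho^\alpha_{u\#P}$ for its $\alpha$-quantile. Define

$$
F(u)=W_p^p(u\#P,u\#Q)=\int_0^1\big|\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}\big|^p\,d\alpha,
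\qquad \mathrm{SW}_p^p(P,Q)=\int F\,d\sigma .
$$

We call the even function $F$ the *profile* of $(P,Q)$.

On the line, matching quantiles is optimal for every convex cost $c\ge0$ (Santambrogio, 2015, Theorem 2.9). Any coupling of the projections lifts to a coupling of $P$ and $Q$ by disintegration. Hence

$$
\int_0^1c\big(\rho^\alpha_{u\#P}-\rho^\alpha_{u\#Q}\big)\,d\alpha=\min_{X\sim P,\;Y\sim Q}\mathbb E\,c(\langle u,X-Y\rangle), \tag{2}
$$

and for each $u$, a single coupling attains the minimum for all $c$.

**Assumption A1.** $\mathbb E_{X\sim P}\|X\|^q\le1$ and $\mathbb E_{Y\sim Q}\|Y\|^q\le1$.

The value $1$ is a normalisation: dilating both distributions by $R$ multiplies $F$, and all errors below, by $R^p$.

**Definition 1 (Quadrature rule).** An $L$-point rule is a random collection of directions $u_1,\dots,u_L\in S^{d-1}$ and weights $w_1,\dots,w_L\in\mathbb R$, whose joint law does not depend on $(P,Q)$. Its error is

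$$
\mathrm{err}(P,Q)=\Big(\mathbb E\Big|\sum_{l=1}^Lw_lF(u_l)-\mathrm{SW}_p^p(P,Q)\Big|^2\Big)^{1/2}.
$$

The minimax error $e_p(L,d)$ is the infimum, over all $L$-point rules, of the supremum of $\mathrm{err}(P,Q)$ under A1.

**Spherical harmonics.** We use standard facts from Dai and Xu (2013, Chapters 1–2). Let $F_j$ be the projection of $F$ onto the space $\mathcal H_j\subset L^2(\sigma)$ of spherical harmonics of degree $j$. The reproducing kernel of $\mathcal H_j$ is $\dim(\mathcal H_j)G_j(\langle u,v\rangle)$, where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. The even polynomials of degree at most $\ell$ therefore have reproducing kernel

$$
k_\ell(u,v)=\sum_{j\le\ell,\ j\text{ even}}\dim(\mathcal H_j)\,G_j(\langle u,v\rangle),
\qquad k_\ell(u,u)\le N(\ell):=\binom{\ell+d-1}{d-1}.
$$

We set $\lambda(\ell)=1+\ell+\ell^2/d$, and recall that $\ell_L=\max\{\ell:N(\ell)\le L\}$.

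## 3 Reweighted and Equally-Weighted Estimators

**Reweighted estimator.** Draw $L$ independent directions from $\sigma$. Let $I\ge0$ be the largest integer with $96N(2^I)\le L$, and put $I=-1$ if there is none. Split the directions into batches $B_0,\dots,B_{I+1}$, where $|B_i|=16N(2^i)$ for $i\le I$ and $B_{I+1}$ holds the rest. Give each direction in $B_{I+1}$ the weight $1/|B_{I+1}|$. Then, for $i=I,\dots,0$, set

$$
w(u)=\frac1{|B_i|}\Big(1-\sum_{v\in B_{i+1}\cup\dots\cup B_{I+1}}w(v)\,k_{2^i}(u,v)\Big),\qquad u\in B_i. \tag{3}
$$

The bracket is the difference between two kernel mean embeddings: that of $\sigma$, and that of the directions weighted so far. Each batch thus corrects the remaining error at a coarser resolution.

**Computational cost.** The weights require $\mathcal O(L^2)$ kernel evaluations. They depend on neither the data nor $p$, so they can be computed once and reused. Evaluating the estimator then costs the same as Monte Carlo.

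**Equally-weighted estimator.** The weights in (3) may be negative. With equal weights, the $p$-th root of the estimate is itself a pseudometric, so we also give a rule of this kind.

A *spherical $t$-design* is a point set whose average integrates all polynomials of degree at most $t$ exactly. For every $n\ge C_dt^{d-1}$ there is one with $n$ points (Bondarenko et al., 2013). Let $L=2n$ and $b=d+2$. Let $\kappa\ge1$ be the largest integer with $n\ge C_d(b\kappa)^{d-1}$; if there is none, use Monte Carlo. Define the Jackson kernel

$$
J(\cos t)\propto\Big(\frac{\sin(\kappa t/2)}{\sin(t/2)}\Big)^{2b},\qquad\int J(\langle c,u\rangle)\,\sigma(du)=1,
$$

which is a polynomial of degree at most $b\kappa$.

Apply a uniformly random rotation to a $b\kappa$-design to obtain centres $c_1,\dots,c_n$. Given the centres, draw $u_i$ independently from $J(\langle c_i,u\rangle)\sigma(du)$, and let $u_i'=2\langle c_i,u_i\rangle c_i-u_i$ be its reflection about $c_i$. The rule gives weight $1/L$ to every $u_i$ and $u_i'$.

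## 4 Theoretical Guarantees

We begin with the smoothness of the integrand. Norms of functions on the sphere are taken in $L^2(\sigma)$.

**Theorem 1 (Smoothness of the Profile).** *Under A1, $\|F\|^2\lesssim d^{-p}$, and for every integer $\ell\ge0$,*

$$
\sum_{j>\ell}\|F_j\|^2\lesssim d^{-p}\lambda(\ell)^{-s}.
$$

The proof is in Appendix A.2. In fixed dimension, the theorem places $F$ in every Sobolev space of order below $s$, whereas Lipschitz continuity gives only order $1$.

For $p\ge2$, the gain comes from (2). A minimum of smooth functions can only have kinks of one sign, which limits their total size. For $p<2$, the functions being minimised are no longer twice differentiable. Here we use the fact that one coupling is optimal for all convex costs, which lets us control the kinks at exponent $p$ by those at exponent $2$.

**Theorem 2 (Rate of the Reweighted Estimator).** *Under A1, the rule (3) is unbiased, and for every $L\ge1$,*

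$$
\mathrm{err}(P,Q)^2\lesssim d^{-p}L^{-1}\lambda(\ell_L)^{-s}.
$$

The proof is in Appendix A.4. Our next result shows that no choice of directions or weights improves on this bound.

**Theorem 3 (Lower Bound).** *For every $L$-point rule, there are finitely supported $P,Q$ in the unit ball of $\mathbb R^d$ such that*

$$
\mathrm{err}(P,Q)^2\gtrsim d^{-p}L^{-1}\lambda(\ell_L)^{-s}.
$$

*If $p\ge3/2$, each of $P$ and $Q$ can be taken uniform on two points.*

The proof is in Appendix A.5. The two sides of the transition have different causes. For $p\ge3/2$, the obstruction is the kink created when two projected atoms cross. For $p<3/2$, it is the rapid oscillation of the profile of two interlaced regular polygons.

**Theorem 4 (Rate of the Equally-Weighted Estimator).** *Under A1, for every even $L$, the equally-weighted rule is unbiased and satisfies*

$$
\mathrm{err}(P,Q)\lesssim_dL^{-1/2-s/(d-1)}.
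$$

The proof is in Appendix A.6.

**Remark.** The upper bounds transfer to $\mathrm{SW}_p$ itself when it is bounded away from zero. Any estimate $S$ of $\mathrm{SW}_p^p$ satisfies $|S_+^{1/p}-\mathrm{SW}_p|\le|S-\mathrm{SW}_p^p|/\mathrm{SW}_p^{p-1}$.

## 5 Consequences for the Choice of Directions

Theorems 2 and 3 together show that $e_p(L,d)$ has the order stated in (1). The squared error of Monte Carlo is $\mathrm{Var}_\sigma(F)/L$. Its worst case is of order $d^{-p}/L$, by Theorem 1 and by Theorem 3 with $L=1$. The last factor in (1) is therefore the largest possible worst-case gain over Monte Carlo.

**Corollary 1 (Fixed Dimension).** $e_p(L,d)\asymp_dL^{-1/2-\min(p,3/2)/(d-1)}$.

*Proof.* For fixed $d$, we have $N(\ell)\asymp_d(1+\ell)^{d-1}$ and $\lambda(\ell)\asymp_d(1+\ell)^2$. ∎

The Lipschitz rate is thus optimal among quadrature rules for $p=1$, and for no other $p$. For the common choice $p=2$, the rates compare as follows.

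| Dimension | Monte Carlo | Lipschitz rate | Optimal rate |
|---|---|---|---|
| $d=2$ | $L^{-1/2}$ | $L^{-3/2}$ | $L^{-2}$ |
| $d=3$ | $L^{-1/2}$ | $L^{-1}$ | $L^{-5/4}$ |
| $d=4$ | $L^{-1/2}$ | $L^{-5/6}$ | $L^{-1}$ |

**Corollary 2 (High Dimension).** *If $L\le d^a$ for an integer $a\ge1$, then $e_p(L,d)\asymp_ad^{-p/2}L^{-1/2}$. If $L\le2^{d-1}$, then*

$$
e_p(L,d)\gtrsim d^{-p/2}L^{-1/2}(1+\log L)^{-s/2}.
$$

*Proof.* Suppose $L\le d^a$. Since $N(\ell)\ge d^\ell/\ell!$, we have $\ell_L\le a$ once $d>(a+1)!$. For smaller $d$, $\ell_L<L$ is bounded in terms of $a$. For the second claim, $N$ is strictly increasing and $N(\ell)\ge2^\ell$ for $\ell\le d-1$. Hence $\ell_L\le\log_2L\le d-1$, and $\lambda(\ell_L)\le1+2\log_2L$. ∎

This is consistent with the experiments of Sisouk et al. (2025), in which elaborate designs lose their advantage as the dimension grows. Improvements by a constant factor, such as orthogonal directions may provide, remain possible.

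## 6 Conclusion

We determined the minimax error of quadrature for the sliced Wasserstein distance, jointly in the number of directions and the dimension. Independent uniform directions are already optimal up to constants, provided they are suitably weighted.

The result has two limitations. First, the lower bound concerns rules as in Definition 1. It does not apply to estimators that choose directions from the data, or that combine projections nonlinearly. Second, the upper bounds are in mean square for each pair of distributions. We have not determined the best error that one deterministic rule can guarantee for all pairs at once, which matters when the same directions are kept throughout an optimisation.

## A Proofs of Theoretical Results

Both bounds reduce to a question about Fourier series of profiles in the plane, which we settle first. The upper bound is then transferred to $\mathbb R^d$ along random great circles, and the lower bound through a Gaussian matrix.

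### A.1 Profiles in the plane

Write $e_t=(\cos t,\sin t)$. For a $2\pi$-periodic function $f$, let $\mathbb E_tf$ be its mean over a period, and set

$$
\hat f(m)=\mathbb E_t[f(t)e^{-imt}],\qquad\Delta_hf(t)=f(t+h)+f(t-h)-2f(t).
$$

**Lemma 1.** *Let $P,Q$ be distributions on $\mathbb R^2$ with $R=(\mathbb E_P\|X\|^q)^{1/q}+(\mathbb E_Q\|Y\|^q)^{1/q}<\infty$, and let $f(t)=F(e_t)$. Then, for all $h,M>0$,*

$$
\mathbb E_t|\Delta_hf|^2\lesssim R^{2p}h^{2s},\qquad\sum_{|m|\ge M}|\hat f(m)|^2\lesssim R^{2p}M^{-2s}.
$$

*Proof.* By scaling we take $R=1$. Then $0\le f\le1$, so it is enough to prove the first bound for $h\le1$.

For $r\in\{p,q\}$, let $f_r(t)=W_r^r(e_t\#P,e_t\#Q)$, so that $f=f_p$. Every coupling satisfies $\mathbb E\|X-Y\|^r\le1$. By (2), $f_r$ is a minimum of $r$-Lipschitz functions, and so

$$
|\Delta_hf_r|\le2rh. \tag{4}
$$

This proves the first bound for $p=1$.

Fix $t$, and let $(X,Y)$ attain (2) at $u=e_t$ for all convex costs. Put $Z_\eta=\langle e_{t+\eta},X-Y\rangle$. The loss from keeping this coupling at the angle $t+\eta$ is

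$$
\Gamma_r(\eta)=\mathbb E|Z_\eta|^r-f_r(t+\eta)\ge0.
$$

Since $\Gamma_r(0)=0$,

$$
\Delta_hf_r(t)=A_r-\Gamma_r(h)-\Gamma_r(-h),\qquad A_r=\mathbb E\big[|Z_h|^r+|Z_{-h}|^r-2|Z_0|^r\big]. \tag{5}
$$

For $r>1$, the derivative of $t\mapsto|\cos t|^r$ is Hölder of order $\min(r-1,1)$. Writing $X-Y$ in polar coordinates therefore gives $|A_r|\lesssim h^{\min(r,2)}$.

**Case $p\ge2$.** As $q\ge2$, (5) gives $\Delta_hf_q\le Ch^2$ everywhere. The function $\Delta_hf_q$ has mean zero, so

$$
\mathbb E_t|\Delta_hf_q|=2\,\mathbb E_t(\Delta_hf_q)_+\lesssim h^2. \tag{6}
$$

This holds for every $p$. When $p\ge2$ we have $p=q$, and (4) and (6) give $\mathbb E_t|\Delta_hf|^2\lesssim h^3$.

**Case $1<p<2$.** Now $q=2$. Fix $\eta\in\{h,-h\}$, and let $Z^*$ be the difference of the projections onto $e_{t+\eta}$ under their quantile coupling. Define

$$
H(a)=\mathbb E(Z_\eta-a)_+-\mathbb E(Z^*-a)_+,\qquad a\in\mathbb R.
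$$

By (2) with $c(z)=(z-a)_+$, we have $H\ge0$. Viewed as functions of $\eta$, both terms are $1$-Lipschitz, and they agree at $\eta=0$. Hence $0\le H\le2h$.

For $r>1$, Taylor's formula reads

$$
|z|^r=r(r-1)\Big(\int_0^\infty|a|^{r-2}(z-a)_+\,da+\int_{-\infty}^0|a|^{r-2}(a-z)_+\,da\Big).
$$

Since $\mathbb EZ_\eta=\mathbb EZ^*$, the function $H$ is unchanged if $(z-a)_+$ is replaced by $(a-z)_+$. Therefore

$$
\Gamma_p(\eta)=p(p-1)\int|a|^{p-2}H(a)\,da,\qquad\Gamma_2(\eta)=2\int H(a)\,da.
$$

Splitting the first integral at $|a|=\delta$ gives $\Gamma_p(\eta)\lesssim h\delta^{p-1}+\delta^{p-2}\Gamma_2(\eta)$. We take $\delta=\Gamma_2(\eta)/h$, or let $\delta\to0$ if $\Gamma_2(\eta)=0$, and obtain

$$
\Gamma_p(\eta)\lesssim h^{2-p}\,\Gamma_2(\eta)^{p-1}.
$$

Let $\gamma(t)=h^2+|\Delta_hf_2(t)|$. By (5) with $r=2$, we have $\Gamma_2(\pm h)\lesssim\gamma(t)$. By (5) with $r=p$, it follows that

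$$
|\Delta_hf(t)|^2\lesssim h^{2p}+h^{4-2p}\gamma(t)^{2p-2}.
$$

From (4) and (6), $\gamma\lesssim h$ and $\mathbb E_t\gamma\lesssim h^2$. There are two possibilities.

- If $p\le3/2$, Jensen's inequality gives $\mathbb E_t\gamma^{2p-2}\lesssim h^{4p-4}$, so $\mathbb E_t|\Delta_hf|^2\lesssim h^{2p}$.
- If $p\ge3/2$, then $\mathbb E_t\gamma^{2p-2}\lesssim h^{2p-3}\,\mathbb E_t\gamma\lesssim h^{2p-1}$, so $\mathbb E_t|\Delta_hf|^2\lesssim h^3$.

**Fourier tail.** By Parseval's identity, $\mathbb E_t|\Delta_hf|^2=\sum_m4(1-\cos mh)^2|\hat f(m)|^2$. If $|m|\ge M$, the average of $1-\cos mh$ over $h\in[0,2/M]$ is at least $1/2$. The average of $4(1-\cos mh)^2$ is then at least $1$, by Jensen's inequality. Averaging the first bound over this interval proves the second. ∎

The next lemma shows that this decay is sharp.

**Lemma 2.** *For every $M\ge1$, there are finitely supported $P_0,Q_0$ on the unit circle whose profile $f(t)=F(e_t)$ satisfies*

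$$
\mathbb E_tf\gtrsim M^{-s},\qquad\sum_{|m|\ge M}|\hat f(m)|^2\gtrsim M^{-2s}.
$$

*For $p\ge3/2$, each is uniform on two points.*

*Proof.* **Case $p\ge3/2$.** Let $P_0$ be uniform on $\pm(1,0)$, and $Q_0$ uniform on $\pm(0,1)$. Then $f(t)=\big||\cos t|-|\sin t|\big|^p$, whose mean is a positive constant. The derivative $f'$ jumps by $-2p$ at each multiple of $\pi/2$, and is absolutely continuous in between. Integrating by parts twice and applying the Riemann–Lebesgue lemma gives $m^2\hat f(m)\to4p/\pi$ along multiples of $4$. The tail sum is therefore $\gtrsim M^{-3}$.

**Case $p<3/2$.** Let $k=\max(4,\lceil M\rceil)$. Let $P_0$ be uniform on the $k$ points of the circle whose angles are even multiples of $\pi/k$, and $Q_0$ uniform on those at odd multiples. Rotation by $\pi/k$ exchanges $P_0$ and $Q_0$, so $f$ has period $\pi/k$. All its non-zero frequencies thus satisfy $|m|\ge2k\ge M$, and the tail sum equals the variance of $f$.

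Suppose $|t|\le\pi/(4k)$. Write the projected atoms of $P_0$ and $Q_0$ as $\cos a$ and $\cos b$, with $a,b\in[0,\pi]$. Each $a$ is within $|t|$ of an even multiple of $\pi/k$, and each $b$ is within $|t|$ of an odd multiple. Hence $|a-b|\ge\pi/(2k)$. At least a quarter of the atoms of $P_0$ have $a\in[\pi/4,3\pi/4]$. For these atoms and every $b$,

$$
|\cos a-\cos b|=2\sin\frac{a+b}2\,\sin\frac{|a-b|}2\ge\frac{\sin(\pi/8)}k.
$$

So $f\ge c_0k^{-p}$ on half of each period, where $c_0=\frac14\sin^p(\pi/8)$. This gives the bound on the mean.

Next, reflection in the line at angle $\pi/(2k)$ exchanges $P_0$ and $Q_0$ and preserves projections onto that line. Thus $f(\pi/(2k))=0$. Since $f^{1/p}$ is $2$-Lipschitz, $f\le c_0k^{-p}/2$ on a fraction of each period that depends only on $p$. Together with the previous paragraph, this shows that the variance of $f$ is $\gtrsim k^{-2p}$. ∎

### A.2 Proof of Theorem 1

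Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb R^d$, and put $f(t)=F(u\cos t+v\sin t)$. This is the planar profile of the images of $P$ and $Q$ under $Tx=(\langle u,x\rangle,\langle v,x\rangle)$. Let $R$ be the corresponding constant in Lemma 1.

**Moments of $R$.** For a standard Gaussian vector $g\in\mathbb R^d$,

$$
\mathbb E_T\|Tx\|^{2p}=\|x\|^{2p}\,\frac{\mathbb E(g_1^2+g_2^2)^p}{\mathbb E\|g\|^{2p}}\lesssim d^{-p}\|x\|^{2p}.
$$

As $2p\ge q$, Minkowski's integral inequality and A1 give

$$
\mathbb E_T\big(\mathbb E_X\|TX\|^q\big)^{2p/q}\le\Big(\mathbb E_X\big(\mathbb E_T\|TX\|^{2p}\big)^{q/(2p)}\Big)^{2p/q}\lesssim d^{-p}.
$$

The same holds for $Y$. Hence $\mathbb ER^{2p}\lesssim d^{-p}$, and in particular $\|F\|^2=\mathbb Ef(0)^2\lesssim d^{-p}$. The process $f$ is stationary, so Lemma 1 yields

$$
\mathbb E|\Delta_hf(0)|^2\lesssim d^{-p}h^{2s},\qquad\sum_{|m|\ge M}\mathbb E|\hat f(m)|^2\lesssim d^{-p}M^{-2s}. \tag{7}
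$$

**From circles to the sphere.** Averaging a function over the points at angle $t$ from $u$ acts on $\mathcal H_j$ as multiplication by $G_j(\cos t)$. Therefore

$$
\mathbb E[f(0)f(t)]=\sum_j\|F_j\|^2G_j(\cos t).
$$

The kernel $G_j(\langle\cdot,\cdot\rangle)$ is positive definite on the sphere, and hence on a great circle. So $G_j(\cos t)=\sum_m\pi_j(m)e^{imt}$ for a symmetric probability distribution $\pi_j$ on $\mathbb Z$. Comparing Fourier coefficients,

$$
\mathbb E|\hat f(m)|^2=\sum_j\|F_j\|^2\,\pi_j(m). \tag{8}
$$

Let $a_j$ and $b_j$ be the second and fourth moments of $\pi_j$. The function $y(t)=G_j(\cos t)=1-a_jt^2/2+b_jt^4/24+\dots$ solves the Gegenbauer equation

$$
y''+(d-2)\cot t\;y'+j(j+d-2)\,y=0.
$$

Matching the terms of order $1$ and $t^2$ gives

$$
a_j=\frac{j(j+d-2)}{d-1},\qquad b_j=\frac{3(d-1)a_j^2-2(d-2)a_j}{d+1}\le3a_j^2.
$$

By the Paley–Zygmund inequality, $\pi_j\{m:m^2\ge a_j/2\}\ge1/12$ for $j\ge1$. For $j>\ell$, we have $a_j\ge a_{\ell+1}\ge\lambda(\ell)$. Taking $M^2=\lambda(\ell)/2$,

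$$
\sum_{j>\ell}\|F_j\|^2\overset{(A)}{\le}12\sum_{|m|\ge M}\mathbb E|\hat f(m)|^2\overset{(B)}{\lesssim}d^{-p}\lambda(\ell)^{-s},
$$

where $(A)$ holds by (8), and $(B)$ by (7). ∎

### A.3 Auxiliary results

Let $D=d-1$ and $m_r=\int\langle u,v\rangle^{2r}\sigma(du)$, where $v$ is any unit vector. We will use the two product formulae

$$
N(\ell)=\prod_{i=1}^D(1+\ell/i)=\prod_{j=1}^\ell(1+D/j).
$$

**Lemma 3.** *Let $c,\ell,r\ge1$ be integers. Then:*

1. *$N(c\ell)\ge\frac{c+1}2N(\ell)$;*
2. *if $r\ge30(\ell+\ell^2/D)$, then $m_r\le1/N(\ell)$.*

*Proof.* Every factor of the first product increases with $\ell$. When $\ell$ is replaced by $c\ell$, the factor with $i=1$ grows by $(1+c\ell)/(1+\ell)\ge(c+1)/2$. This proves the first claim.

For the second, the formula for the moments of $\sigma$ gives

$$
\frac1{m_r}=\prod_{j=1}^r\Big(1+\frac D{2j-1}\Big)\ge\prod_{j=1}^r\Big(1+\frac Dj\Big)^{1/2}=N(r)^{1/2}.
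$$

It remains to show that $N(r)\ge N(\ell)^2$. If $\ell\ge D$, then

$$
N(\ell)^2\le(2e\ell/D)^{2D}\le(r/D)^D\le N(r).
$$

If $\ell\le D$, we use $(1+D/j)^2\le4\big(1+\frac D{2j-1}\big)\big(1+\frac D{2j}\big)$ to get $N(\ell)^2\le4^\ell N(2\ell)$. Since $r\ge11\ell$,

$$
\frac{N(r)}{N(2\ell)}\ge\prod_{i=1}^\ell\frac{i+11\ell}{i+2\ell}\ge4^\ell,
$$

which completes the proof. ∎

### A.4 Proof of Theorem 2

By Lemma 3, $N(2^{i+1})\ge\frac32N(2^i)$. The batches $B_0,\dots,B_I$ therefore hold at most $48N(2^I)\le L/2$ directions, so $|B_{I+1}|\ge L/2$. The same lemma and the maximality of $I$ give $N(192\cdot2^{I+1})\ge96N(2^{I+1})>L$. Thus

$$
\ell_L<192\cdot2^{I+1}. \tag{9}
$$

If $I=-1$, the rule is Monte Carlo and $\lambda(\ell_L)\lesssim1$, so the claim follows from $\|F\|^2\lesssim d^{-p}$. We now assume $I\ge0$.

**The rule as a control variate.** Put $g_{-1}=0$, and for $0\le i\le I$ define

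$$
g_i=g_{i-1}+\frac1{|B_i|}\sum_{u\in B_i}(F-g_{i-1})(u)\,k_{2^i}(\cdot,u).
$$

Let $\xi_i=\sigma-\sum_{v\in B_{i+1}\cup\dots\cup B_{I+1}}w(v)\delta_v$. For $u\in B_i$, formula (3) says that $w(u)=|B_i|^{-1}\int k_{2^i}(\cdot,u)\,d\xi_i$. Consequently,

$$
\int g_i\,d\xi_i=\sum_{u\in B_i}w(u)F(u)+\int g_{i-1}\,d\xi_{i-1}.
$$

Summing over $i$ shows that the estimate equals

$$
\int g_I\,d\sigma+\frac1{|B_{I+1}|}\sum_{u\in B_{I+1}}(F-g_I)(u).
$$

The last batch is independent of $g_I$. The rule is therefore unbiased, with $\mathrm{err}^2\le2\varepsilon_I/L$, where $\varepsilon_i=\mathbb E\|F-g_i\|^2$.

**Bounding $\varepsilon_I$.** Let $\Pi_i$ be the orthogonal projection with kernel $k_{2^i}$, and condition on $g_{i-1}$, which lies in its range. Then $g_i-g_{i-1}$ is an average of $|B_i|$ independent elements of this range. Each has mean $\Pi_i(F-g_{i-1})$, and mean squared norm at most $N(2^i)\|F-g_{i-1}\|^2$. By orthogonality,

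$$
\varepsilon_i\le\|F-\Pi_iF\|^2+\varepsilon_{i-1}/16.
$$

Since $F$ is even, Theorem 1 provides $C\lesssim d^{-p}$ such that $\varepsilon_{-1}\le C$ and $\|F-\Pi_iF\|^2\le C\lambda(2^i)^{-s}$. We also have $\lambda(1)^s\le4$ and $\lambda(2\ell)^s\le8\lambda(\ell)^s$. Induction on $i$ gives $\varepsilon_i\le2C\lambda(2^i)^{-s}$. Finally, $\lambda(\ell_L)\lesssim\lambda(2^I)$ by (9). ∎

### A.5 Proof of Theorem 3

Put $\ell=4(\ell_L+1)$, so that $N(\ell)\ge2N(\ell_L+1)>2L$ by Lemma 3. Set

$$
r_0=\lceil30(\ell+\ell^2/D)\rceil,\qquad M^2=8(p+1)r_0.
$$

Then $M^2\lesssim\lambda(\ell_L)$, and Lemma 3 gives $m_r\le1/(2L)$ for all $r\ge r_0$.

Take $P_0,Q_0$ and $f$ from Lemma 2 for this $M$. For $z\in\mathbb R^2$, let $\Phi(z)=W_p^p(z\#P_0,z\#Q_0)$, so that $\Phi(\varrho e_t)=\varrho^pf(t)$ for $\varrho\ge0$. Let $\beta_n$ be the squared norm of the degree-$n$ Hermite component of $\Phi$ under the standard Gaussian measure on $\mathbb R^2$. As $\Phi$ is even, $\beta_n=0$ for odd $n$.

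**A random pair of distributions.** Let $A$ be a $d\times2$ matrix of independent standard Gaussians, independent of the rule. The images of $P_0,Q_0$ under $A$ have profile $F_A(u)=\Phi(A^\top u)$. Their images under $A/\|A\|_{\mathrm F}$ lie in the unit ball, and have profile $\|A\|_{\mathrm F}^{-p}F_A$.

Let $e_*$ be the supremum of the error over these normalised pairs, and let $\xi=\sum_lw_l\delta_{u_l}-\sigma$. Then

$$
\mathbb E\Big(\int F_A\,d\xi\Big)^2\le e_*^2\,\mathbb E\|A\|_{\mathrm F}^{2p}\lesssim d^pe_*^2. \tag{10}
$$

The vectors $A^\top u$ and $A^\top v$ are standard Gaussian with correlation $\langle u,v\rangle$. By Mehler's formula, $\mathbb E[F_A(u)F_A(v)]=\sum_n\beta_n\langle u,v\rangle^n$. Conditionally on the rule, it follows that

$$
\mathbb E_A\Big(\int F_A\,d\xi\Big)^2=\sum_{r\ge0}\beta_{2r}\,\mathrm{MMD}_r^2,\qquad\mathrm{MMD}_r^2=\iint\langle u,v\rangle^{2r}\,\xi(du)\,\xi(dv)\ge0. \tag{11}
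$$

Here $\mathrm{MMD}_r$ is the maximum mean discrepancy between the rule and $\sigma$ for a polynomial kernel.

**Bounding the discrepancies.** Let $W=\sum_lw_l$. If $|W-1|\ge1/2$, then $\mathrm{MMD}_0^2=(W-1)^2\ge1/4$.

Otherwise $W>1/2$. The symmetric matrix $S=\sum_lw_l\,u_l^{\otimes r}(u_l^{\otimes r})^\top$ has trace $W$ and rank at most $L$. Applying the Cauchy–Schwarz inequality to its eigenvalues gives

$$
\sum_{l,l'}w_lw_{l'}\langle u_l,u_{l'}\rangle^{2r}=\|S\|_{\mathrm F}^2\ge W^2/L.
$$

For every $r\ge r_0$, we therefore have

$$
\mathrm{MMD}_r^2\ge\frac{W^2}L-(2W-1)m_r\overset{(A)}{\ge}W^2\Big(\frac1L-m_r\Big)\overset{(B)}{\ge}\frac1{8L},
$$

where $(A)$ uses $2W-1\le W^2$, and $(B)$ uses $m_r\le1/(2L)$. In both cases, (11) is at least

$$
\min\Big(\frac{\beta_0}4,\ \frac1{8L}\sum_{n>2r_0}\beta_n\Big). \tag{12}
$$

**Bounding the Hermite coefficients.** In this step, norms are taken in Gaussian $L^2(\mathbb R^2)$, and $(\varrho,t)$ are polar coordinates. First, Lemma 2 gives $\beta_0=(\mathbb E\varrho^p)^2(\mathbb E_tf)^2\gtrsim M^{-2s}$.

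Next, write $\Phi=\sum_m\hat f(m)\psi_m$ with $\psi_m=\varrho^pe^{imt}$. Let $\tau=\|\psi_m\|^2=\mathbb E\varrho^{2p}$, and note that $\mathbb E\varrho^{2p+2}=(2p+2)\tau$. Let $\chi_m$ be the projection of $\psi_m$ onto polynomials of degree at most $2r_0$.

This projection commutes with rotations, so $\partial_t\chi_m=im\chi_m$. It follows that $|m||\chi_m|/\varrho\le|\nabla\chi_m|$ pointwise. Expanding in Hermite polynomials also gives $\|\nabla\chi_m\|^2\le2r_0\|\chi_m\|^2$. Hence, for $m\ne0$,

$$
\|\chi_m\|^2=|\langle\psi_m,\chi_m\rangle|\le\|\varrho\psi_m\|\,\|\chi_m/\varrho\|\le\frac{\sqrt{4(p+1)\tau r_0}}{|m|}\,\|\chi_m\|.
$$

For $|m|\ge M$, this says that $\|\chi_m\|^2\le\tau/2$. Different angular frequencies are orthogonal, so

$$
\sum_{n>2r_0}\beta_n=\sum_m|\hat f(m)|^2\big(\tau-\|\chi_m\|^2\big)\ge\frac\tau2\sum_{|m|\ge M}|\hat f(m)|^2\gtrsim M^{-2s},
$$

where the last step is Lemma 2.

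**Combining bounds.** For every realisation of the rule, (12) is $\gtrsim M^{-2s}/L\gtrsim\lambda(\ell_L)^{-s}/L$. Taking the expectation over the rule and using (10) gives $e_*^2\gtrsim d^{-p}L^{-1}\lambda(\ell_L)^{-s}$. After halving the constant, this bound is attained by one of the normalised pairs. ∎

### A.6 Proof of Theorem 4

If no admissible $\kappa$ exists, then $L\lesssim_d1$ and the Monte Carlo bound suffices. Otherwise $\kappa\asymp_dL^{1/(d-1)}$.

**Unbiasedness.** Given the centres, both $u_i$ and $u_i'$ have density $J(\langle c_i,\cdot\rangle)$. The design property gives $\frac1n\sum_iJ(\langle c_i,u\rangle)=1$ for every $u$. The rule is therefore unbiased conditionally on the centres.

**Variance.** The $n$ pairs are conditionally independent. We bound the conditional variance of each pair's average by its mean squared distance from $F(c_i)$, which gives

$$
\mathrm{err}^2\le\frac1{4n^2}\sum_{i=1}^n\mathbb E\big|F(u_i)+F(u_i')-2F(c_i)\big|^2.
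$$

Write $u_i=c_i\cos h+v_i\sin h$, so that $u_i'=c_i\cos h-v_i\sin h$. Because of the random rotation, $(c_i,v_i)$ is a uniform orthonormal pair, independent of the angle $h\in[0,\pi]$. The first bound in (7) then gives $\mathrm{err}^2\lesssim_d\mathbb E[h^{2s}]/n$.

The density of $h$ is proportional to $(\sin(\kappa h/2)/\sin(h/2))^{2b}\sin^{d-2}h$. This function is at most $\min(\kappa,\pi/h)^{2b}h^{d-2}$, and its integral over $[0,1/\kappa]$ is $\gtrsim_d\kappa^{2b-d+1}$. Since $2b>d-1+2s$,

$$
\mathbb E[h^{2s}]\lesssim_d\kappa^{d-1-2b}\int_0^\infty\min(\kappa,\pi/h)^{2b}\,h^{d-2+2s}\,dh\lesssim_d\kappa^{-2s}.
$$

We conclude that $\mathrm{err}^2\lesssim_dL^{-1-2s/(d-1)}$. ∎
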